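# ON THE BEST POSSIBLE RATES FOR BANDWIDTH CHOICE IN NONPARAMETRIC REGRESSION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Lahiri and Polzehl showed that the block bootstrap selects a first-order optimal bandwidth in equispaced regression, even when the range of dependence of the errors grows with sample size. We find the minimax rate for the relative error of bandwidth selection in this setting, for a smooth kernel and an interior interval. The mean has Hölder smoothness $2+\alpha$. The errors are stationary, with summable fourth cumulants and autocovariances decaying with exponent $1+\beta$ on the scale of the range. The order $\Lambda$ of the effective sample size is known. For all $\alpha,\beta>0$ the global rate is $\Lambda^{-a}$, where $a$ is the least of four explicit exponents, and a corrected bootstrap tuned to $\alpha$ and $\beta$ attains it. One exponent comes from confounding of trend with noise, and can be smaller than the classical $1/10$. We also find the pointwise rate. For Gaussian or polynomially mixing errors, with $\alpha\le2$ and $\beta\ge3/4$, the original block bootstrap, suitably tuned, is rate optimal for choosing local bandwidths uniformly over the interval.

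*AMS subject classifications.* Primary 62G08, 62G09; secondary 62C20, 62M10.

*Key words and phrases.* Bandwidth choice, block bootstrap, confounding, correlated errors, long-run variance, minimax rate, quadratic functional.

## 1. Introduction

Correlation among the errors upsets the usual rules for choosing a bandwidth, as Altman (1990), Chu and Marron (1991) and Hart (1991) made clear. Hall, Lahiri and Polzehl (1995), called HLP below, proposed a remedy based on the block bootstrap. They studied it in a model where $n$ observations carry the information of only $\Lambda$ independent ones. Their Theorem 2.2 states that the bootstrap estimates mean squared error to within $o_p(\Lambda^{-4/5})$, so that the ratio of the selected to the optimal bandwidth tends to 1. It requires all moments, exponential mixing, and growth of $\Lambda$ like a power of $n$. It gives no rate of convergence, and so does not show whether another method could do better.

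We determine the best possible rates. First we bound the error in HLP's theorem explicitly, under weaker conditions on the errors and with $\Lambda$ diverging arbitrarily slowly. Under their conditions on the mean and errors, this bound is optimal for uniform local bandwidth choice. We then construct a corrected bootstrap that attains the global and pointwise minimax rates, for every Hölder smoothness above 2 and every summable polynomial decay of the autocovariance. The global rate reflects four obstacles: the unknown curvature of the mean, the unknown long-run variance, confounding between these two, and the ends of the interval of integration. We use a smoother kernel than HLP and, as in their theorem, take the order of $\Lambda$ as known. The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

For independent data, lower bounds for bandwidth selection were obtained in density estimation by Hall and Marron (1991) and Fan and Marron (1992). They are closely related to Bickel and Ritov's (1988) work on quadratic functionals. For time series errors, rates for particular selectors appear in Chu and Marron (1991), Herrmann, Gasser and Kneip (1992), Francisco-Fernández, Opsomer and Vilar-Fernández (2004) and Feng, Gries and Fritz (2020). Benhenni, Girard and Louhichi (2022) obtained the relative rate $n^{-1/10}$ for Mallows' criterion with martingale difference errors, and drew attention to the restrictiveness of HLP's moment condition. Caron Parte, Dedecker and Michel (2026) proved risk bounds, up to constant factors, for penalized estimators with dependent Gaussian errors. Chan (2022) studied long-run variance estimation in the presence of a trend. We know of no earlier matching upper and lower bounds for bandwidth choice when the dependence is unknown.

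## 2. Main results

### 2.1. Model and assumptions

Let $Y_i=m(x_i)+\varepsilon_i$, where $x_i=i/n$ and $1\le i\le n$. Let $K$ be a symmetric probability density supported in $[-1,1]$, with $K(0)>0$ and $K''$ Lipschitz on the line. The triweight kernel of HLP's simulations is an example. Put $R=\int K^2$ and $\kappa=\frac12\int u^2K$.

With $u_i=(x-x_i)/h$ and $s_k=(nh)^{-1}\sum_iK(u_i)u_i^k$, the estimator is $\hat m(x)=\sum_iw_i(x)Y_i$, where

$$w_i=\frac{K(u_i)}{nh\,s_0}\qquad\text{or}\qquad w_i=\frac{K(u_i)(s_2-u_is_1)}{nh\{s_0s_2-s_1^2+(nh)^{-4}\}}.$$

These are the Nadaraya–Watson and local linear weights used by HLP. Fix an interval $\mathcal I=[x_-,x_+]\subset(0,1)$ and define

$$\mathrm{MSE}(x,h)=E\{\hat m(x)-m(x)\}^2,\qquad \mathrm{MISE}(h)=\int_{\mathcal I}\mathrm{MSE}(x,h)\,dx.$$

Let $\Lambda=\Lambda_n\le n$ tend to infinity, and call $r=n/\Lambda$ the range of dependence. Put $h_*=\Lambda^{-1/5}$ and $H_n=[h_*/A,Ah_*]$, where $A>1$ is fixed. Let $h_0(x)$ and $h_0$ minimize $\mathrm{MSE}(x,\cdot)$ and MISE over $H_n$.

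Given $\alpha,\beta,M>0$, the class $\mathcal F=\mathcal F_n(\alpha,\beta,M)$ consists of the means $m$ and strictly stationary, zero-mean sequences $\{\varepsilon_i\}$ that satisfy the following conditions.

- **(C1)** The Hölder norm of $m$ of order $2+\alpha$ on $[0,1]$ is at most $M$.
- **(C2)** The autocovariances satisfy $|\gamma_j|\le M(1+|j|/r)^{-1-\beta}$ and $\tau:=r^{-1}\sum_{j\in\mathbb Z}\gamma_j\ge1/M$.
- **(C3)** $\sum_{i,j,k}|\mathrm{cum}(\varepsilon_0,\varepsilon_i,\varepsilon_j,\varepsilon_k)|\le Mr^3$.

Theorem 2.1 alone needs one more condition.

- **(C4)** Either the errors are Gaussian, or $E\varepsilon_0^4\le M$ and the strong mixing coefficient at lag $j$ is at most $M(r/j)^5$.

HLP take $\varepsilon_i=Z(\lambda x_i)$ and $\Lambda=\min(n,\lambda)$, where $Z$ is exponentially mixing and has all moments. By Davydov's inequality, their covariances and fourth cumulants decay exponentially in the largest gap between indices, measured in units of $r$. The upper bounds in (C2)–(C4) therefore hold for every $\beta$, with suitable $M$. The lower bound on $\tau$ says that the leading variance term $R\tau/(\Lambda h)$ does not degenerate. Long-range dependence in HLP's sense is the case $r\to\infty$.

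### 2.2. Accuracy of the block bootstrap

HLP's procedure uses versions $\hat m_1,\hat m_2$ of $\hat m$ with bandwidths $h_1\asymp h_*$ and $h_2$. For $x_i\in\mathcal I$, let $\hat\varepsilon_i$ be the residuals $Y_i-\hat m_1(x_i)$, centred to have sum zero. Draw independently and uniformly from the overlapping blocks of $l$ consecutive residuals, and join the draws to form $\varepsilon_1^*,\dots,\varepsilon_n^*$. Writing $E^*$ for expectation given the data, put

$$\widehat{\mathrm{MSE}}(x,h)=E^*\Big[\sum_iw_i(x)\{\hat m_2(x_i)+\varepsilon_i^*\}-\hat m_2(x)\Big]^2.$$

Let $\hat h_B(x)$ minimize this over $H_n$, and let $\hat h_B$ minimize its integral over $\mathcal I$. Define $\beta'=\min(\beta,3/4)$ and

$$\eta=h_2^\alpha+\Big(\frac{\log\Lambda}{\Lambda h_2^5}\Big)^{1/2}+\Big(\frac rl\Big)^{\beta'}+\Big(\frac l{nh_*}\Big)^{1/2},\qquad \eta_0=\Big(\frac{\log\Lambda}\Lambda\Big)^{\alpha/(2\alpha+5)}.$$

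**THEOREM 2.1.** *Assume* (C1)–(C4) *with $\alpha\le2$, and suppose that $\eta\to0$. Then*

$$\sup_{x\in\mathcal I,\,h\in H_n}|\widehat{\mathrm{MSE}}-\mathrm{MSE}|=O_p(\Lambda^{-4/5}\eta),\qquad \sup_{x\in\mathcal I}\Big|\frac{\hat h_B(x)}{h_0(x)}-1\Big|+\Big|\frac{\hat h_B}{h_0}-1\Big|=O_p(\eta).$$

*If $\beta\ge3/4$, $l\asymp r\Lambda^{1/3}$ and $h_2\asymp(\log\Lambda/\Lambda)^{1/(2\alpha+5)}$, then $\eta=O(\eta_0)$.*

HLP's conditions on $l$ and $h_2$ imply $\eta\to0$. Their condition $n^\delta/\lambda\to0$ is not needed, and their upper bound on $h_2$ is replaced by $h_2\to0$.

### 2.3. A corrected bootstrap

Define

$$a_1=\max\Big(\frac1{10},\frac{4\alpha}{4\alpha+9}\Big),\qquad a_2=\max\Big(\frac1{10},\frac\beta{2\beta+1}\Big),$$

$$a_3=\frac{2\beta(\alpha+2)+\frac65(\alpha-2\beta)_+}{2\alpha+\beta+5},\qquad a_4=\frac{\alpha+1}{2\alpha+5},\qquad a=\min_{1\le j\le4}a_j.$$

The procedure uses the scales

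$$g_1=\Lambda^{-2/(4\alpha+9)},\quad g_2=\Lambda^{-2\beta/(2\beta+1)},\quad g_3=\Lambda^{-(1+\beta)/(2\alpha+\beta+5)},\quad g_4=\Lambda^{-1/(2\alpha+5)}.$$

Let $g_0=\min(g_2,g_3)$. Let $\bar g=\max(g_1,g_3)$ if this is at least $h_*$, and $\bar g=h_*^2$ otherwise.

Write $F_g=g^{-1}F(\cdot/g)$, and use $*$ for convolution. Put $\phi\star Y(x)=n^{-1}\sum_i\phi(x-x_i)Y_i$, and define $\phi\star m$ and $\phi\star\varepsilon$ likewise. Fix an integer $q>\max(2+\alpha,\beta)$. Take even $C^\infty$ functions $Q$ and $\psi$, supported in $[-1,1]$, with $\int\psi^2=1$ and

$$\int u^kQ=1\{k=0\},\qquad\int u^k\psi=0\qquad(0\le k\le q).$$

Put $P=2Q-Q*Q$. Let $d_1,\dots,d_q$ solve $\sum_jd_jj^{-k}=1\{k=0\}$ for $0\le k<q$. Estimate $\tau$ by

$$\hat\tau=\sum_{j=1}^qd_j\frac{\Lambda jg_0}{|\mathcal I|}\int_{\mathcal I}(\psi_{jg_0}\star Y)^2.$$

For a filter $\phi$ and a weight $\chi$, define the noise-corrected square

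$$W(\phi,\chi)=\int\chi\,\Big\{(\phi\star Y)^2-\hat\tau\Lambda^{-1}\int\phi^2\Big\}.$$

Our estimators of variance and bias are

$$\hat V(h)=\frac{R\hat\tau}{\Lambda h}+\frac{1\{g_0>h_*\}}{|\mathcal I|}W(K_h-K_h*P_{g_3},1_{\mathcal I}),\qquad \hat b(\cdot,h)=(K_h*P_{g_4}-P_{g_4})\star Y.$$

Take a smooth $\chi$ that vanishes outside $\mathcal I$, rises to 1 over $[x_-,x_-+g_4]$, and stays at 1 until it falls over $[x_+-g_4,x_+]$, with $|\chi^{(j)}|\le Cg_4^{-j}$ for $j=1,2$. Let $\hat h(x)$ and $\hat h$ minimize over $H_n$, respectively,

$$\hat V(h)+\hat b(x,h)^2\qquad\text{and}\qquad|\mathcal I|\hat V(h)+W(K_h*P_{\bar g}-P_{\bar g},\chi)+\int_{\mathcal I}(1-\chi)\hat b^2.$$

The building blocks are familiar. The terms of $\hat\tau$ are tapered block variance estimators [Künsch (1989), Paparoditis and Politis (2001)], extrapolated in the manner of Politis and Romano (1995). The quantity $\hat b$ is a bootstrap bias in closed form. Removing noise from its square follows Härdle, Hall and Marron (1992), and $P$ is a twicing kernel [Newey, Hsieh and Robins (2004)].

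**THEOREM 2.2.** *For all $\alpha,\beta,M>0$,*

$$\sup_{\mathcal F}E\Big|\frac{\hat h}{h_0}-1\Big|=O(\Lambda^{-a}),\qquad \sup_{\mathcal F}\sup_{x\in\mathcal I}E\Big|\frac{\hat h(x)}{h_0(x)}-1\Big|=O(\Lambda^{-\alpha/(2\alpha+5)}+\Lambda^{-a_2}).$$

### 2.4. Lower bounds

The rates in Theorem 2.2, and the rate $\eta_0$ in Theorem 2.1, cannot be improved. Below, $\tilde h$, $\tilde h(\cdot)$ and $\widetilde{\mathrm{MSE}}$ are arbitrary estimators.

**THEOREM 2.3.** *Let $\alpha,\beta>0$, and let $A$ and $M$ be sufficiently large. There is $c>0$ such that, for all large $n$ and all estimators, each of the following events has probability at least $1/5$ under some member of $\mathcal F$:*

1. $|\tilde h/h_0-1|\ge c\Lambda^{-a}$;
2. $|\tilde h(x)/h_0(x)-1|\ge c(\Lambda^{-\alpha/(2\alpha+5)}+\Lambda^{-a_2})$, *for any given $x\in\mathcal I$*;
3. $\sup_{x\in\mathcal I}|\tilde h(x)/h_0(x)-1|\ge c\eta_0$;
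4. $\sup_{x\in\mathcal I,\,h\in H_n}|\widetilde{\mathrm{MSE}}-\mathrm{MSE}|\ge c\Lambda^{-4/5}\eta_0$.

*That member may be taken to have errors $Z(\Lambda x_i)$, with $Z$ a stationary Gaussian process. If $Z$ is known to be the Ornstein–Uhlenbeck process, parts 3 and 4 still hold, and part 1 holds with $\min(a_1,a_4)$ in place of $a$.*

## 3. Discussion of the rates

The exponent $a_1$ is the cost of estimating integrated squared curvature, and is familiar from Hall and Marron (1991). The exponent $a_2$ is the cost of estimating the variance. Its second branch is the classical rate for a spectral density at a point [Samarov (1977)]. The local exponent $\alpha/(2\alpha+5)$ is Stone's (1982) rate for estimating $m''$.

The exponent $a_4$ appears because the first variation of $\int_{\mathcal I}(m'')^2$ involves $m'$ at the ends of $\mathcal I$. Since $a_4<1/2$, the rate $\Lambda^{-1/2}$ is unattainable for this criterion over every Hölder class.

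The exponent $a_3$ is due to confounding. An oscillation at scale $g_3$ may be read either as trend or as noise. The data cannot distinguish the two readings, which call for different bandwidths.

If $\alpha\ge1/4$ and $\beta\ge1/8$, then $a=\min(a_1,a_2,a_4)$; see the remark after (4.7). Otherwise $a=\min(1/10,a_3)$. Hence the minimax rate is slower than $\Lambda^{-1/10}$ exactly when

$$20\beta(\alpha+2)+12(\alpha-2\beta)_+<2\alpha+\beta+5.$$

| $(\alpha,\beta)$ | Global exponent | Binding term | Pointwise exponent |
|---|---|---|---|
| $(1/10,1/10)$ | $21/265$ | $a_3$ | $1/52$ |
| $(1/5,1)$ | $1/10$ | $a_1$ | $1/27$ |
| $(1/2,1)$ | $2/11$ | $a_1$ | $1/12$ |
| $(2,1/4)$ | $1/6$ | $a_2$ | $1/6$ |
| $(2,2)$ | $1/3$ | $a_4$ | $2/9$ |

Under HLP's mixing condition $\beta$ may be taken as large as we please, and the Ornstein–Uhlenbeck process satisfies that condition. The exact global exponent is then $1/10$ for $\alpha\le1/4$, then $4\alpha/(4\alpha+9)$ up to $\alpha=(\sqrt{193}-7)/8\approx0.86$, and $(\alpha+1)/(2\alpha+5)$ thereafter.

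The results are asymptotic, and we report no simulations. We do not treat adaptation to $\alpha$, $\beta$ or $\Lambda$, nor autocovariances that are nonsummable for fixed $n$.

## 4. Proofs

Throughout, $n$ is large. Constants $C$ do not depend on $n$, $x\in\mathcal I$, $h\in H_n$ or the member of $\mathcal F$. We write $X=O_1(t)$ if $E|X|\le Ct$. Note that $(\Lambda h_*)^{-1}=h_*^4$.

Let $\partial=h\,\partial/\partial h$. Then $\partial^kK_h=K^{[k]}_h$, where $K^{[0]}=K$ and $K^{[k+1]}=-(uK^{[k]})'$. The function $K^{[1]}$ has a Lipschitz derivative, and $K^{[2]}$ is Lipschitz. For $F\in C^2$ and $k=0,1,2$, Taylor's formula gives

$$\partial^k(K_h*F-F)=h^2(L_k)_h*F'',\qquad\int L_k=2^k\kappa,\tag{4.1}$$

with $L_k$ even, bounded and supported in $[-1,1]$. For compactly supported $F$ with a Lipschitz derivative, the trapezoidal rule gives

$$\Big|n^{-1}\sum_{i\in\mathbb Z}F(i/n)-\int F\Big|\le n^{-2}\int|F''|.\tag{4.2}$$

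Define

$$b(\cdot,h)=K_h*m-m,\qquad\Gamma(D)=n^{-1}\sum_j\gamma_jD(j/n),\qquad V(h)=\Gamma(K_h*K_h).$$

By (4.1), $h^{-2}\partial^kb$ has bounded Hölder norm of order $\alpha$ near $\mathcal I$.

**LEMMA 4.1.** *Let $g\to0$ with $\Lambda g\ge1$.*

(a) $\mathrm{var}(n^{-1}\sum c_i\varepsilon_i)\le C\Lambda^{-1}n^{-1}\sum c_i^2$. *For even $\phi$ this applies to $\int F\cdot(\phi\star\varepsilon)$, with $c_i=\phi*F(x_i)$.*

(b) *If $|c_{ij}|\le1$, and $c_{ij}=0$ for $|i-j|>Cng$, then* $\mathrm{var}(n^{-2}\sum_{i,j=1}^nc_{ij}\varepsilon_i\varepsilon_j)\le Cg\Lambda^{-2}$.

(c) *If $|D(u)-D(0)|\le\min(1,|u/g|^p)$ with $p>\beta$, then $\Lambda\Gamma(D)=\tau D(0)+O\{(\Lambda g)^{-\beta}\}$. For $p=1$ this holds with $\beta'$ in place of $\beta$.*

(d) *Let $\phi,\tilde\phi$ be even and supported in $[-Cg,Cg]$, and let $0\le\chi\le1_{\mathcal I}$ have variation at most 2. Then*

$$\int\chi\,(\phi\star\varepsilon)(\tilde\phi\star\varepsilon)=\Gamma(\phi*\tilde\phi)\int\chi+O_1\big(\|\phi\|_1\|\tilde\phi\|_\infty\,g^{1/2}\Lambda^{-1}\big).$$

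**PROOF.** The covariance matrix has norm at most $\sum|\gamma_j|\le Cr$, which gives (a). With (C3), this bounds the variance in (b) by $Cn^{-4}(r^2\sum c_{ij}^2+nr^3)\le Cg\Lambda^{-2}$. The error in (c) is at most

$$C\int_1^\infty t^{-1-\beta}\min\{1,(t/\Lambda g)^p\}\,dt.$$

This proves the first claim, and the second follows because the covariance bound also holds with $\beta'<1$.

In (d), the fluctuation is bounded by (b). The mean is

$$n^{-1}\sum_j\gamma_j\int\phi(y)\tilde\phi(y-j/n)\,n^{-1}\sum_i\chi(y+x_i)\,dy,$$

and the inner average is within $2/n\le2g^{1/2}$ of $\int\chi$. □

Let $J$ denote either the local criterion $h_*^{-4}\{V(h)+b(x,h)^2\}$ or its integral over $\mathcal I$. Let $h_J$ minimize $J$ over $H_n$.

**LEMMA 4.2.** *We have $\partial^k(\mathrm{MSE}-V-b^2)=O(h_*^4/\Lambda)$ for $k=0,1$, and $C^{-1}\le\partial^2J\le C$. If $\tilde h$ minimizes a continuously differentiable function $\tilde J$ over $H_n$, then*

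$$|\log(\tilde h/h_J)|\le C\sup_{H_n}|\partial(\tilde J-J)|.\tag{4.3}$$

*In particular, $h_0(x)$ and $h_0$ equal $\{1+O(1/\Lambda)\}$ times the corresponding $h_J$.*

**PROOF.** Apply (4.2) to $s_k$ and $\partial s_k$. For $x$ near $\mathcal I$, and any $h\to0$ with $nh\to\infty$, this gives

$$w_i=n^{-1}K_h(x-x_i)(1+\omega_0+\omega_1u_i),\qquad|\omega_j|+|\partial\omega_j|\le C(nh)^{-2}.\tag{4.4}$$

By (4.2) again, the bias is $b+O\{(nh)^{-2}\}$, and uniformly in $j$,

$$n\sum_iw_iw_{i+j}=K_h*K_h(j/n)+O\{h^{-1}(nh)^{-2}\}.$$

The same bounds hold after applying $\partial$. Since the variance is $\sum_j\gamma_j\sum_iw_iw_{i+j}$ and $(nh)^{-2}\le C\Lambda^{-8/5}$, the first claim follows.

For $k\le2$, Lemma 4.1(c) and (4.1) give

$$\partial^kV=\frac{(-1)^kR\tau+O\{(\Lambda h_*)^{-\beta'}\}}{\Lambda h},\qquad\partial^k(b^2)=h^4\{4^k\kappa^2m''(x)^2+o(1)\}.\tag{4.5}$$

This proves the bounds on $\partial^2J$. With $s=\log(\tilde h/h_J)$, minimality gives $s\,\partial J(h_J)\ge0\ge s\,\partial\tilde J(\tilde h)$. Hence $C^{-1}s^2\le s\,\partial(J-\tilde J)(\tilde h)$, which yields (4.3). □

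**LEMMA 4.3.** *Assume* (C2) *and* (C4). *If $F$ is Lipschitz with compact support and $h_*\le g\to0$, then $\sup|F_g\star\varepsilon|=O_p[\{\log\Lambda/(\Lambda g)\}^{1/2}]$.*

**PROOF.** By summation by parts, the supremum is at most $C(ng)^{-1}$ times the largest absolute sum of at most $Cng$ consecutive errors. Split the errors into runs of length $\lceil r\rceil$, with sums $rX_1,rX_2,\dots$. Put $N=\lceil\Lambda g\rceil\ge\Lambda^{4/5}$ and $y=C_0(N\log\Lambda)^{1/2}$. Since $E\varepsilon_0^4\le C$, incomplete runs contribute $O_p(r\Lambda^{1/4})=o_p(ry)$. There are $O(1/g)$ groups of $N$ runs, so it suffices to show that, for large $C_0$,

$$\Pr\Big(\max_{k\le N}|X_1+\dots+X_k|\ge4y\Big)=o(g).$$

We have $s^2:=\sum_{i,j\le N}|\mathrm{cov}(X_i,X_j)|\le CN$, so a union bound settles the Gaussian case.

Otherwise we use the Fuk–Nagaev inequality of Rio [(2017), Theorem 6.2]. For a centred stationary sequence with bounded fourth moment and strong mixing coefficients $O(j^{-5})$, it bounds this probability, for every $\nu\ge1$, by

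$$4\{1+y^2/(\nu s^2)\}^{-\nu/2}+CN\nu^{5/3}y^{-8/3}.$$

For $\nu=\log\Lambda$ and large $C_0$, this is $O\{\Lambda^{-1}+(\log\Lambda/N)^{1/3}\}=o(h_*)$. □

**PROOF OF THEOREM 2.1.** Since $\eta\to0$, we have $h_2\ge h_*$, $l\ge r$ and $\theta:=l/(nh_*)\to0$. As in HLP, write $\widehat{\mathrm{MSE}}=V^*+(B_1+B_2)^2$, where

$$V^*=\mathrm{var}^*\sum w_i\varepsilon_i^*,\qquad B_1=\sum w_i\hat m_2(x_i)-\hat m_2(x),\qquad B_2=\sum w_iE^*\varepsilon_i^*.$$

Below, $k=0,1$, and all bounds are uniform in $x$ and $h$.

*The term $B_1$.* Put $\tilde m=K_{h_2}\star Y$. For $j\le2$ we have $|\tilde m^{(j)}|\le Ch_*^{-1-j}n^{-1}\sum|Y_i|$. Hence (4.2) and (4.4) give

$$\partial^kB_1=\partial^k(K_h*\tilde m-\tilde m)+O_p(n^{-2}h_*^{-3}),$$

and the remainder is $O_p(h_*^2/\Lambda)$. Near $\mathcal I$,

$$E\tilde m''=K_{h_2}*m''+O(n^{-1}h_2^{-3})=m''+O(\eta).$$

Lemma 4.3 with $F=K''$ gives $\sup|\tilde m''-E\tilde m''|=O_p(\eta)$. By (4.1), $\partial^k(B_1-b)=O_p(h_*^2\eta)$.

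*The term $B_2$.* Lemmas 4.1(a) and 4.2 give $E(\hat\varepsilon_i-\varepsilon_i)^2\le Ch_*^4$. A sum of at most $l$ consecutive residuals therefore differs from the corresponding sum of errors by at most $Cl^2h_*^4=Clr\theta$ in mean square. Its own mean square is at most $Clr$.

The residuals sum to zero. So $E^*\varepsilon_j^*$ is minus the total of two such sums, divided by the number of blocks, which is of order $n$. Thus

$$\mu:=l^{-1}\sum_{j\le l}|E^*\varepsilon_j^*|=O_p\{(lr)^{1/2}/n\}=O_p(h_*^3\theta^{1/2}).$$

Since $E^*\varepsilon_i^*$ has period $l$ in $i$, we get $|\partial^kB_2|\le C\mu=O_p(h_*^2\eta)$.

*The term $V^*$.* For $j\le l$ let $S_j=\varepsilon_1^*+\dots+\varepsilon_j^*$. Let $S_l^\circ$ be $S_l$ with residuals replaced by true errors. Lemma 4.1(b) and (c), with $g=l/n$, give

$$E^*(S_l^\circ)^2=lr[\tau+O_p\{(r/l)^{\beta'}+(l/n)^{1/2}\}].$$

The bounds for $B_2$ then yield $\mathrm{var}^*S_l=lr\{\tau+O_p(\eta)\}$.

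Let $X_p$ be the contribution of the $p$th resampled block to $\sum w_i\varepsilon_i^*$. Then $V^*=\sum_p\mathrm{var}^*X_p$, and only $O(1/\theta)$ terms are nonzero. By (4.4), $|\partial^kw_i|\le C/(nh)$ and $|\partial^k(w_{i+1}-w_i)|\le C(nh)^{-2}$. Summation by parts shows that $\partial^kX_p$ is $\partial^kw_{pl}$ times the block sum, plus a remainder with conditional root mean square at most

$$C(nh)^{-2}\sum_{j\le l}(E^*S_j^2)^{1/2}=O_p\{\theta(lr)^{1/2}/(nh)\}.$$

Also $\sum_p\partial^k(w_{pl}^2)=(nhl)^{-1}\{(-1)^kR+O(\theta)\}$, as a Riemann sum. Therefore

$$\partial^kV^*=(\Lambda h)^{-1}\{(-1)^kR\tau+O_p(\eta)\}=\partial^kV+O_p(h_*^4\eta),$$

by (4.5) and $(\Lambda h_*)^{-1}\le r/l$.

We have shown that $\partial^k(\widehat{\mathrm{MSE}}-V-b^2)=O_p(h_*^4\eta)$, and Lemma 4.2 gives both conclusions. For the stated tuning, the last two terms of $\eta$ have orders $\Lambda^{-1/4}$ and $\Lambda^{-7/30}$, while $\alpha/(2\alpha+5)\le2/9<7/30$. □

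**PROOF OF THEOREM 2.2.** Put

$$e_1(g)=g^{1/2},\quad e_2(g)=(\Lambda g)^{-\beta},\quad e_3(g)=\Lambda g^{2\alpha+5},\quad v(g)=\min(1,h_*/g).\tag{4.6}$$

Then $e_1=e_3$ at $g_1$, $e_1=e_2$ at $g_2$, and $e_2=e_3$ at $g_3$. Each of $g_1,g_3,h_*$ is $o(g_4)$. Direct calculation gives

$$\Lambda^{-a_1}=(v^5e_1)(g_1\vee h_*),\quad\Lambda^{-a_2}=e_1(g_2\wedge h_*),\quad\Lambda^{-a_3}=(v^3e_2)(g_3),\quad\Lambda^{-a_4}=g_4^{1+\alpha}.\tag{4.7}$$

(If $\alpha\ge1/4$ and $\beta\ge1/8$, then $g_2\le h_*\le g_1$. Hence $g_2\le g_3$ and $a_3\ge a_2$, as used in Section 3.)

For any continuously differentiable $f$ we have $\sup_{H_n}|f|\le C\int_{H_n}(|f|+|\partial f|)\,dh/h$. By Lemma 4.2, it therefore suffices to bound $\partial^k$ of the error in each estimated criterion, in the $O_1$ sense, for fixed $h$ and $k=1,2$.

*Step 1: the long-run variance.* Let $g=jg_0$, and expand $m$ in Taylor series about $x$. The remainder contributes $O(g^{2+\alpha})$ to $\psi_g\star m(x)$. By Poisson summation, the polynomial contributes $O\{(ng)^{-p}\}$ for every $p$. Since $ng$ exceeds a positive power of $\Lambda$, we get $\psi_g\star m=O(g^{2+\alpha})$.

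The part of $\hat\tau$ that is quadratic in $m$ is therefore $O\{e_3(g_0)\}$. By Lemma 4.1(a), the cross term is $O_1\{(e_1e_3)^{1/2}(g_0)\}$. By Lemma 4.1(d), the part that is quadratic in $\varepsilon$ is $\Lambda\Gamma(D)+O_1\{e_1(g_0)\}$, where

$$D(u)=\sum_jd_j\,\psi*\psi\{u/(jg_0)\}=1+O\{\min(1,|u/g_0|^q)\}.$$

At $g_0$ the largest of the $e_i$ is $e_2$. Lemma 4.1(c) thus gives

$$\hat\tau-\tau=O_1(e_0),\qquad e_0:=e_2(g_0)=\min_g\max_ie_i(g).\tag{4.8}$$

We also need two numerical facts. They follow from (4.7), from $e_0\ge\Lambda^{-1/2}$, and from $(\Lambda g)^{-\beta'}\le e_2(g)+\Lambda^{-3/5}$ for $g\ge h_*$:

$$e_0+(\Lambda h_*)^{-\beta'}\le C(\Lambda^{-a_2}+\Lambda^{-a_3})\qquad\text{if }g_0\le h_*,\tag{4.9}$$

$$e_0+(\Lambda g)^{-\beta'}\le C\max_ie_i(g)\qquad\text{if }g\ge h_*.\tag{4.10}$$

*Step 2: the variance.* We claim that

$$\partial^k(\hat V-V)=h_*^4\,O_1(\Lambda^{-a_2}+\Lambda^{-a_3}).\tag{4.11}$$

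If $g_0\le h_*$, this follows from (4.5), (4.8) and (4.9).

Otherwise $\Lambda^{-a_2}=h_*^{1/2}$ and $g:=g_3>h_*$. Put $\phi=K_h-K_h*P_g$ and

$$D=K_h*K_h-\phi*\phi=K_h*K_h*(2P_g-P_g*P_g).$$

Then

$$\hat V-V=\Big\{\frac{\hat\tau D(0)}\Lambda-\Gamma(D)\Big\}+\Big\{\frac1{|\mathcal I|}\int_{\mathcal I}(\phi\star Y)^2-\Gamma(\phi*\phi)\Big\}.$$

By (4.1) for the kernel $K*K$, the function $\partial^kD$ is bounded by $Ch^2g^{-3}$ and has Lipschitz constant $Ch^2g^{-4}$. By Lemma 4.1(c), (4.8) and (4.10), $\partial^k$ of the first brace is

$$h_*^4\,O_1[\{v^3(e_1+e_2)\}(g_3)]=h_*^4\,O_1(h_*^{1/2}+\Lambda^{-a_3}).$$

In the second brace, consider first the part quadratic in $\varepsilon$, and expand it using $\phi=K_h-K_h*P_g$. Apply Lemma 4.1(d) at scale $h_*$ to products involving only $K_h$ and its derivatives. Apply it at scale $g$ to the other products, each of which has a factor bounded by $C/g$. The result is $\partial^k\Gamma(\phi*\phi)+O_1(h_*^{9/2})$.

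Next, $f=m-P_g*m$ satisfies $|f|\le Cg^{2+\alpha}\le Ch_*^2$ and $|f''|\le Cg^\alpha$. Also $\partial^j\phi\star m=K_h^{[j]}*f+O\{(nh)^{-1}\}$. Hence

$$\phi\star m=O(g^{2+\alpha}+h_*^4),\qquad\partial^j\phi\star m=O(h_*^2g^\alpha+h_*^4)\quad(j=1,2).$$

Every product has a differentiated factor, so the part quadratic in $m$ is

$$O(h_*^2g^{2+2\alpha}+h_*^6)=h_*^4\,O(\Lambda^{-a_3}+h_*^2).$$

By Lemma 4.1(a), the cross terms are $O_1(h_*^2\Lambda^{-1/2})=O_1(h_*^{9/2})$. This proves (4.11).

*Step 3: local bias and the end zones.* For $j\le2$ put $b_j=\partial^jb$ and $\phi^{[j]}=\partial^j(K_h*P_g-P_g)$. If $g\ge h_*^2$, then (4.2) gives

$$\phi^{[j]}\star m=P_g*b_j+O(h_*^2\Lambda^{-4/5}).$$

This remainder contributes $O_1(h_*^4\Lambda^{-4/5})$ to the criteria. We omit it, since all the claimed exponents are below $1/2$. If $g\ge h_*$, then $\phi^{[j]}=h^2(L_j)_h*(P_g)''$ is supported in $[-Cg,Cg]$, and

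$$|\phi^{[j]}|\le Ch^2g^{-3},\qquad|(\phi^{[j]})'|\le Ch^2g^{-4}.\tag{4.12}$$

At $g=g_4$, both the bias and the standard deviation of $\partial^j\hat b$, as an estimator of $b_j$, are therefore $O(h_*^2g_4^\alpha)$. Hence

$$\partial^k(\hat b^2-b^2)=O_1(h_*^4g_4^\alpha).\tag{4.13}$$

Since $v^3e_3$ is increasing, $\Lambda^{-a_3}\le(v^3e_3)(g_4)=g_4^{6\alpha/5}$. Thus (4.11) and (4.13) prove the pointwise assertion. Moreover, (4.13) gives

$$\partial^k\int_{\mathcal I}(1-\chi)(\hat b^2-b^2)=O_1(h_*^4\Lambda^{-a_4}).$$

*Step 4: integrated squared bias.* Take $g=\bar g$. The quantity $\partial^k\{W(\phi^{[0]},\chi)-\int\chi b^2\}$ is a linear combination of the following terms, with $i+j=k$ and $j\ge1$:

$$T_1=\int\chi\{(P_g*b_i)(P_g*b_j)-b_ib_j\},$$

$$T_2=\int\chi\{(P_g*b_i)(\phi^{[j]}\star\varepsilon)+(P_g*b_j)(\phi^{[i]}\star\varepsilon)\},$$

$$T_3=\int\chi\Big\{(\phi^{[i]}\star\varepsilon)(\phi^{[j]}\star\varepsilon)-\hat\tau\Lambda^{-1}\int\phi^{[i]}\phi^{[j]}\Big\}.$$

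It remains to show that each is $O_1(h_*^4\Lambda^{-a})$.

Suppose first that $g=h_*^2$. Then $g_1,g_3<h_*$, so $\Lambda^{-a_1}=h_*^{1/2}$ and (4.9) applies. The $b_j$ have bounded second derivatives, so $T_1=O(g^2h_*^2)=O(h_*^6)$. Since $\|\phi^{[i]}\|_1\le C$ for $i\le2$, Lemma 4.1(a) gives $T_2=O_1(h_*^{9/2})$. For $j\ge1$, the function $\phi^{[j]}=K_h^{[j]}*P_g$ is bounded by $C/h$ and has Lipschitz constant $C/h^2$. Lemma 4.1(c) and (d), at scale $h_*$, give

$$T_3=h_*^4\,O_1\{h_*^{1/2}+(\Lambda h_*)^{-\beta'}+e_0\}.$$

All three terms have the required order.

Now suppose that $g=\max(g_1,g_3)\ge h_*$. Then $e_3(g)=\max_ie_i(g)$, and by (4.7),

$$g^{2\alpha}=(v^5e_3)(g)\le\Lambda^{-a_1}+\Lambda^{-a_3}.$$

Lemma 4.1(c) and (d), with (4.10) and (4.12), give

$$T_3=O_1\{\Lambda^{-1}h_*^4g^{-5}e_3(g)\}=O_1(h_*^4g^{2\alpha}).$$

For $T_1$, put $F=h^{-2}b_i$ and $G=h^{-2}b_j$. Then $h^{-4}T_1$ is the sum of $\int\chi(P_g*F-F)(P_g*G-G)=O(g^{2\alpha})$ and two terms of the form

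$$\int\chi F(P_g*G-G)=-\int\{\chi F-Q_g*(\chi F)\}(G-Q_g*G).$$

The second factor on the right is $O(g^\alpha)$. The first is bounded, and is $O(g^\alpha)$ outside the set $\mathcal E$ of points within $Cg_4$ of $x_-$ or $x_+$. Hence $T_1=h_*^4\,O(g^{2\alpha}+g_4^{1+\alpha})$.

Each half of $T_2$ is a linear form with coefficient function of the type $h^4(L_j)_h*(P_g)''*(\chi F)$, where $F$ has bounded Hölder norm of order $\alpha$. At a point $y$, split $F$ into its Taylor polynomial and a remainder. For the polynomial part, move both derivatives from $P_g$ to the product of $\chi$ and the polynomial. This gives

$$|(P_g)''*(\chi F)(y)|\le C\{g^{\alpha-2}+1+g_4^{-2}1_{\mathcal E}(y)\}.$$

By Lemma 4.1(a),

$$T_2=h_*^4\,O_1\{\Lambda^{-1/2}(g^{\alpha-2}+g_4^{-3/2})\}=h_*^4\,O_1(g^{2\alpha}+g_4^{1+\alpha}),$$

because $g\ge g_1$ implies $\Lambda g^{2\alpha+4}\ge1$. □

**PROOF OF THEOREM 2.3.** The baseline law $\Pi_0$ has mean $m_0(x)=x^2/2$ and errors $Z_0(\Lambda x_i)$, where $Z_0$ is Gaussian with covariance $e^{-|t|}$. For this law, $b=\kappa h^2$ and $\tau=r^{-1}\coth\{1/(2r)\}\in[2,3]$.

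Every perturbation below changes $\tau$ and $m''$ by $o(1)$ uniformly. By (4.5), all the minimizers $h_J$ are then interior to $H_n$ when $A$ is large. For two such models, with criteria $J$ and $\bar J$, Lemma 4.2 gives

$$|\log(h_J/h_{\bar J})|\ge C^{-1}|\partial(J-\bar J)(h_J)|.\tag{4.14}$$

The true optimal bandwidths differ from these by a negligible relative error $O(1/\Lambda)$.

We use the standard reduction to testing [Tsybakov (2009), Chapter 2]. Suppose that two laws, each a member of $\mathcal F$ or a mixture of members, have total variation distance at most $1/2$. Suppose also that one has a fixed target, from which the target of the other is separated with probability tending to 1. Then any estimator errs by half the separation, with probability at least $1/4-o(1)$, under some member.

Let $\Sigma_0$ be the baseline covariance matrix, and put $\rho=e^{-1/r}$. The errors form a first-order autoregression and $1-\rho\asymp1/r$, so

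$$\|z\|_0^2:=z^T\Sigma_0^{-1}z=z_1^2+\sum_{i<n}\frac{(z_{i+1}-\rho z_i)^2}{1-\rho^2}\le z_1^2+\frac Cr\sum z_i^2+Cr\sum(z_{i+1}-z_i)^2.\tag{4.15}$$

Below, $c_0$ is a sufficiently small constant.

*Step 1: single bumps.* Take $\zeta\in C^\infty$, supported in $[-1,1]$, with $\zeta(u)=u+u^2/2$ near 0. For $y\in\mathcal I$ and $g\ge g_4$, add

$$U(x)=c_0g^{2+\alpha}\zeta\{(x-y)/g\}$$

to $m_0$. Condition (C1) is preserved. By (4.15), the Kullback–Leibler divergence from $\Pi_0$ is at most $Cc_0^2\Lambda g^{2\alpha+5}$.

Since $h/g\to0$, we have $b(y,h)=\kappa h^2(1+c_0g^\alpha)$. The local $J$ and $\partial J$ at $y$ thus change by amounts of exact order $g^\alpha$. Taking $g=g_4$ gives the first term in part 2.

For parts 3 and 4, take $g=(\log\Lambda/\Lambda)^{1/(2\alpha+5)}$. Use one model for each point $y$ of a grid in $\mathcal I$ with spacing $3g$. There are of order $1/g$ models, with divergences at most $Cc_0^2\log\Lambda$. In supremum norm, their functions $\log h_0(\cdot)$ and $h_*^{-4}\mathrm{MSE}$ are pairwise separated by a multiple of $\eta_0$. Fano's inequality proves both parts.

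Now take $y=x_+$ and $g=g_4$. By (4.1),

$$\int_{\mathcal I}(K_h*U-U)=h^2\int L_0(u)U'(x_+-hu)\,du=c_0\kappa h^2g^{1+\alpha}.$$

So $\partial\int_{\mathcal I}b^2$ changes by $8c_0\kappa^2h^4g^{1+\alpha}+O(h^4g^{1+2\alpha})$. This gives the global lower bound $\Lambda^{-a_4}$.

*Step 2: an oscillation that may be trend or noise.* Let $\varphi$ be an even real Schwartz function with $\int\varphi=1$, whose Fourier transform is supported in $[-1,1]$. Put $\Psi=\varphi*\varphi$. Let $g$ and $\delta$ be constant multiples of negative powers of $\Lambda$, with $\Lambda g\to\infty$. For independent, identically distributed $\xi_k$, independent of $Z_0$, define

$$U(x)=\sigma\sum_{k\in\mathbb Z}\xi_k\varphi(x/g-k),\qquad\sigma^2=\delta/(\Lambda g).$$

We consider two laws for $Y_i=m_0(x_i)+U(x_i)+Z_0(\Lambda x_i)$.

Under $\Pi_N$ the $\xi_k$ are standard normal, and $U$ is counted as noise. By Poisson summation, $U$ is stationary with covariance $\sigma^2\Psi(\cdot/g)$. At lag $j/n$ this is at most $C\delta(\Lambda g)^\beta(1+|j|/r)^{-1-\beta}$ in absolute value. It increases $\tau$ by $O(\delta)$. Thus $\Pi_N\in\mathcal F$ if $\delta/e_2(g)$ is small enough.

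Under $\Pi_T$ the $\xi_k$ are bounded and share their first $p-1$ moments with the standard normal law, and $U$ is counted as trend. Gauss–Hermite quadrature supplies such a distribution. We fix $p\ge3$ so that $\delta^{p/2}/g\to0$. The Hölder norm of $U$ is at most $C\sigma g^{-2-\alpha}=C\{\delta/e_3(g)\}^{1/2}$. Thus $\Pi_T$ is a mixture of members of $\mathcal F$ if $\delta/e_3(g)$ is small enough. Moment matching was used to confuse a mean with independent noise by Wang, Brown, Cai and Levine (2008).

We claim that the total variation distances satisfy

$$\mathrm{TV}(\Pi_N,\Pi_0)\le C\delta/e_1(g),\qquad\mathrm{TV}(\Pi_N,\Pi_T)\to0.\tag{4.16}$$

Let $\Sigma_U$ be the covariance matrix of $\{U(x_i)\}$, and let $\nu_i\ge0$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_U$. The spectral density of $U(\cdot/\Lambda)$ is at most $C\delta$ and is supported in $[-1,1]$, where that of $Z_0$ is bounded below. So $\nu_i\le C\delta$. By (4.15),

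$$\sum\nu_i=E\|U\|_0^2\le C\Lambda\sigma^2=C\delta/g.$$

The divergence of $\Pi_N$ from $\Pi_0$ is therefore $\frac12\sum\{\nu_i-\log(1+\nu_i)\}\le C\delta^2/g$. Pinsker's inequality gives the first claim.

For the second, let $z^{(k)}$ be the vector with entries $\sigma\varphi(x_i/g-k)$, and put $\ell_k=\|z^{(k)}\|_0$. Since $\Sigma_U=\sum_kz^{(k)}z^{(k)T}$, we have $\ell_k^2\le C\delta$ and $\sum\ell_k^2\le C\delta/g$.

Change the law of one $\xi_k$ at a time. After conditioning on the others and whitening by $\Sigma_0$, this affects a single coordinate, which is a standard normal variable plus $\ell_k\xi_k$. A Taylor expansion of the normal density in $L^1$ bounds the change in total variation by $C\ell_k^p$. Summing gives $C\sum\ell_k^p\le C\delta^{p/2}/g\to0$. The passage from finite to infinite sums is valid because the Gaussian density is continuous in $L^1$ under translation. This proves (4.16).

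*Step 3: effect on the criterion.* Put $t=h/g$ and

$$\Phi_1(t)=\int K(u)\Psi(tu)\,du,\qquad\Phi_2(t)=\int K*K(u)\Psi(tu)\,du.$$

Let $\hat K$ be the Fourier transform of $K$, and let $f$ be the spectral density of $\Psi$. Then $f$ is bounded and compactly supported, and $\Phi_j(t)=\int\hat K(t\omega)^jf(\omega)\,d\omega$. Since $\hat K(\omega)=1-\kappa\omega^2+\cdots$, as $t\to0$,

$$-t\Phi_1'(t)\asymp-t\Phi_2'(t)\asymp t^2,\qquad t(\Phi_2-2\Phi_1)'(t)\asymp t^4.\tag{4.17}$$

Also $t\Phi_1'(t)=\int K^{[1]}(u)\Psi(tu)\,du$, and similarly for $\Phi_2$. So as $t\to\infty$,

$$-t\Phi_1'(t)\sim K(0)/t,\qquad-t\Phi_2'(t)\sim R/t.\tag{4.18}$$

Under $\Pi_N$, only $V$ changes. By (4.2), the change in $\partial V$ is

$$\sigma^2[t\Phi_2'(t)+o\{\min(t^2,t^{-1})\}].\tag{4.19}$$

Indeed, the discretization error inside the bracket is $O\{(nh)^{-2}\}$ for $t\le1$, and $O\{(ng)^{-2}t^{-1}\}$ for $t\ge1$.

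Under $\Pi_T$, put $\Delta=K_h*U-U$. Then $\int_{\mathcal I}b^2$ changes by $2\kappa h^2\int_{\mathcal I}\Delta+\int_{\mathcal I}\Delta^2$. By (4.1), $\partial$ of the first term is $O(h^4\|U'\|_\infty)$. If $\delta\le e_3(g)$ and $g=o(g_4)$, this is $O(h^4g^{1+\alpha})=o(h_*^4\Lambda^{-a_4})$.

For the second term, $2\int_{\mathcal I}\Delta\,\partial\Delta$ is a quadratic form in the $\xi_k$, with mean $|\mathcal I|\sigma^2t(\Phi_2-2\Phi_1)'(t)$. Regard $\xi\mapsto\Delta$ and $\xi\mapsto\partial\Delta$ as maps from $\ell^2$ to $L^2(\mathcal I)$. The first has squared operator norm at most $C\sigma^2g\min(t^4,1)$, because $\|\Delta\|_2\le C\min(\|U\|_2,h^2\|U''\|_2)$. The second has squared Hilbert–Schmidt norm

$$|\mathcal I|\sigma^2\int|\widehat{K^{[1]}}(t\omega)|^2f(\omega)\,d\omega\le C\sigma^2\min(t^4,t^{-1}).$$

The variance of the quadratic form is at most $C$ times the product of these bounds, that is, $C\sigma^4\min(t^4,t^{-1})^2(g\vee h)$. So at any nonrandom $h\in H_n$, the change in $\partial\int_{\mathcal I}b^2$ is

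$$|\mathcal I|\sigma^2[t(\Phi_2-2\Phi_1)'(t)+o_p\{\min(t^4,t^{-1})\}]+o(h_*^4\Lambda^{-a_4}).\tag{4.20}$$

*Step 4: three comparisons.* Note that $\sigma^2h_*^{-4}\asymp\delta t$. Make the following choices.

| $j$ | Laws compared | $g$ | $\delta$ | Leading difference in $\partial J$, divided by $\lvert\mathcal I\rvert\sigma^2h_*^{-4}$ |
|---|---|---|---|---|
| 1 | $\Pi_0,\Pi_T$ | $g_1\vee h_*$ | $c_0e_1(g)$ | $t(\Phi_2-2\Phi_1)'(t)$ |
| 2 | $\Pi_0,\Pi_N$ | $g_2\wedge h_*$ | $c_0e_1(g)$ | $t\Phi_2'(t)$ |
| 3 | $\Pi_N,\Pi_T$ | $g_3$ | $c_0e_2(g)$ | $-2t\Phi_1'(t)$ |

Whenever the table gives $g=h_*$, replace it by $C_0h_*$. Here $C_0$ is fixed before $c_0$, and is so large that (4.17) applies throughout $H_n$. In all other cases $t\to0$ or, for $j=2,3$ only, $t\to\infty$. In every row $g=o(g_4)$.

For small $c_0$, (4.6) shows that the two laws in each row meet the membership conditions of Step 2. By (4.16), their total variation distance is at most $1/2$. In row 1 this uses the triangle inequality through $\Pi_N$, which need not itself belong to $\mathcal F$.

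By (4.17)–(4.20), the leading differences in $\partial J$ have exact orders $\delta v(g)^5$, $\delta$ and $\delta v(g)^3$, respectively. By (4.7), these are the orders $\Lambda^{-a_j}$. The last term of (4.20) is negligible when $a_j\le a_4$. Apply (4.14) at the nonrandom minimizer for the first law in the row. This gives the global lower bound $\Lambda^{-a_j}$ whenever $a_j\le a_4$, and with Step 1 it proves part 1.

Row 2 changes only $V$ and does not use (4.20). It therefore applies without restriction to the local criterion, and completes part 2. Finally, Step 1 and row 1 use only the errors $Z_0(\Lambda x_i)$, which proves the last assertion of the theorem. □

## REFERENCES

ALTMAN, N. S. (1990). Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.* **85** 749–759.

BENHENNI, K., GIRARD, D. A. and LOUHICHI, S. (2022). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. *Bernoulli* **28**. arXiv:2003.10164.

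BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

CARON PARTE, E., DEDECKER, J. and MICHEL, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

CHAN, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* **50** 1376–1400.

CHU, C. K. and MARRON, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19** 1906–1918.

FAN, J. and MARRON, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

FENG, Y., GRIES, T. and FRITZ, M. (2020). Data-driven local polynomial for the trend and its derivatives in economic time series. *J. Nonparametr. Stat.* **32** 510–533.

FRANCISCO-FERNÁNDEZ, M., OPSOMER, J. and VILAR-FERNÁNDEZ, J. M. (2004). Plug-in bandwidth selector for local polynomial regression estimator with correlated errors. *J. Nonparametr. Stat.* **16** 127–151.

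HALL, P., LAHIRI, S. N. and POLZEHL, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23** 1921–1936.

HALL, P. and MARRON, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

HÄRDLE, W., HALL, P. and MARRON, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Amer. Statist. Assoc.* **87** 227–233.

HART, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. Ser. B* **53** 173–187.

HERRMANN, E., GASSER, T. and KNEIP, A. (1992). Choice of bandwidth for kernel regression when residuals are correlated. *Biometrika* **79** 783–795.

KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

NEWEY, W. K., HSIEH, F. and ROBINS, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* **72** 947–962.

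PAPARODITIS, E. and POLITIS, D. N. (2001). Tapered block bootstrap. *Biometrika* **88** 1105–1119.

POLITIS, D. N. and ROMANO, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* **16** 67–103.

RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

SAMAROV, A. M. (1977). Lower bound for the risk of spectral density estimates. *Problems Inform. Transmission* **13**.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
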